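# Entropy-free concentration inequalities for empirical processes of linear time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds tail probabilities of suprema of empirical processes of linear time series. When the innovation density has bounded variation, we couple $n$ consecutive observations with an i.i.d. sample so that, after reordering, the two samples differ in few places: $O(\sqrt n)$ on average in the short-range dependent setting of Chen and Wu (2018). It follows that, for every uniformly bounded function class, the supremum concentrates on both sides around the expected supremum for i.i.d. data. The bound is the sum of a Gaussian and a polynomial term, and it does not depend on the class. For smooth classes neither a density nor a centering is needed. The results cover short- and long-range dependence and innovations with infinite variance. Lower bounds show that both terms are optimal up to constants.

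**Keywords:** Fuk–Nagaev inequality, coupling, soft local time, heavy tail, MA(∞)

## 1. Introduction

Generalization bounds in learning theory rest on tail estimates for

$$\Delta_n=\sup_{g\in\mathcal A}|S_n(g)-\mathbb ES_n(g)|,\qquad S_n(g)=\sum_{i=1}^n g(X_i).\tag{1}$$

Here $(X_i)$ is stationary and $\mathcal A$ is a class of Borel functions $g:\mathbb R\to[-1,1]$. We assume throughout that suprema can be restricted to a countable subclass.

For independent data the problem has a clean answer. Let $Z_1,\dots,Z_n$ be i.i.d. with the law of $X_0$, let $\Delta_n^*$ be (1) computed from them, and put $m_n(\mathcal A)=\mathbb E\Delta_n^*$. The inequality of McDiarmid (1989) gives

$$\mathbb P(|\Delta_n^*-m_n(\mathcal A)|\ge z)\le 2e^{-z^2/(2n)}.\tag{2}$$

The same bound holds for any statistic that changes by at most 2 when one observation is changed. The class enters (2) only through $m_n(\mathcal A)$, which can be estimated by symmetrization, VC theory or chaining; see Boucheron et al. (2013).

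For dependent data, Yu (1994), Samson (2000) and Kontorovich and Ramanan (2008) use mixing conditions, and Adamczak (2008) uses regeneration of Markov chains. Without mixing, Dedecker and Fan (2015) and Doukhan and Fan (2024) treat Lipschitz functionals of contractive models. Phandoidaen and Richter (2022) treat nonsmooth classes under functional dependence and entropy conditions.

Our model is the linear process

$$X_i=\sum_{k\ge0}a_k\epsilon_{i-k},\tag{3}$$

where the $\epsilon_j$ are i.i.d. with mean zero, $\mu_q=\|\epsilon_0\|_q<\infty$ for some $q>1$, and $a_k=O(k^{-\beta})$. The closest earlier work is Chen and Wu (2018), cited below as CW. For $\beta>1$, $q\beta\ge2$ and functions with two bounded derivatives, their main result (CW, Theorem 4) reads

$$\mathbb P\big(\Delta_n\ge C\,c(n,q)+z\big)\le \frac{Cn}{z^{q\beta}}+Ce^{H_{\mathcal A}(z/(4n))}\big(e^{-cz^2/n}+e^{-cz^v}\big).\tag{4}$$

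Here $H_{\mathcal A}$ is the metric entropy in the supremum norm and $0<v<1/3$. The centering $c(n,q)$ equals $\sqrt n$, $\sqrt{n\log n}$ or $n^{1/q}$ according as $q>2$, $q=2$ or $q<2$. CW also give versions for nonsmooth functions and for long-range dependence. These bounds are void when the entropy is infinite, as it is for every infinite class of indicators.

The aim of this paper is to obtain the analogue of (2) for the process (3). Under the hypotheses of (4) we prove that, for all $z>0$,

$$\mathbb P(\Delta_n\ge z)\le Ce^{-cz^2/n}+\frac{Cn}{z^{q\beta}}.\tag{5}$$

Thus the entropy, the stretched exponential term and the centering can all be deleted. If the innovation density has bounded variation, then for every class $\mathcal A$

$$\mathbb P(|\Delta_n-m_n(\mathcal A)|\ge z)\le Ce^{-cz^2/n}+\frac{Cn}{z^{q\beta}}.\tag{6}$$

The center in (6) is exactly the i.i.d. expectation, and the constants do not depend on $\mathcal A$. No mixing or invertibility is assumed. We also remove the restriction $q\beta\ge2$, give the corresponding bounds for all $\beta>1/(q\wedge2)$, and prove matching lower bounds.

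Inequality (6) comes from a coupling, which we construct with the soft local times of Popov and Teixeira (2015). They embed a dependent sample in a larger i.i.d. sample on the event that one curve lies everywhere below another. Haghtalab et al. (2021) use a related embedding when conditional densities are dominated by a fixed density. For Markov chains with transition densities uniformly close to the invariant density, de Bernardini et al. (2018) compare the empirical measure with an i.i.d. one in total variation.

Such uniform conditions generally fail for (3), even for a Gaussian AR(1) process. We therefore let the curves cross and count the unmatched points. Their number is controlled by an $L^1$ distance, which is a Lipschitz functional of a linear process. We bound its martingale increments by independent variables, as in Dedecker and Fan (2015) and the proof of CW, Theorem 7. We bound its mean through a weighted Hilbert norm, in the spirit of Wu (2003).

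Section 2 states the main results. Section 3 treats empirical distribution functions and sharpness. Sections 4 and 5 give applications to density estimation and risk minimization. Section 6 contains the proofs.

We write $\|X\|_s=(\mathbb E|X|^s)^{1/s}$, $|g|_\infty=\sup_x|g(x)|$, $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$, $x_+=x\vee0$ and $q'=q\wedge2$. The distribution function of $X_0$ is $F$. The densities of $X_0$ and $\epsilon_0$, when they exist, are $f$ and $f_\epsilon$.

## 2. Main results

Let $\mathcal G$ be the set of differentiable functions $g$ such that $|g|_\infty\le1$, $|g'|_\infty\le1$ and $g'$ is 1-Lipschitz. We use the following assumptions.

- **(A)** (Smooth class) $\mathcal A\subset\mathcal G$.
- **(A′)** (Regular innovations) $a_0=1$, and $\epsilon_0$ has a density $f_\epsilon$ of total variation at most $\kappa$.
- **(B)** (Coefficients) $|a_k|\le\gamma(k+1)^{-\beta}$ for all $k\ge0$, where $\beta>1/q'$.

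**Remark 1** *Assumptions (A) and (A′) are weaker than their namesakes in CW. Every bounded unimodal density has bounded variation, so centered uniform, exponential and Pareto innovations are allowed. Assumption (A′) implies*

$$|f_\epsilon|_\infty\le\kappa,\qquad \int|f_\epsilon(x+h)-f_\epsilon(x)|\,dx\le\kappa|h|.\tag{7}$$

*For $\beta<1/q'$ the series (3) need not converge.*

**Remark 2** *The positive constants $c,C$ may change from line to line, and we do not evaluate them. They depend on $q,\beta,\gamma$ and an upper bound for $\mu_q$, but never on $n$, $z$ or $\mathcal A$. Under (A′) they may also depend on $\kappa$ and on the first nonzero coefficient among $a_1,a_2,\dots$. The dependence on that coefficient disappears if $\int|f_\epsilon''|\le\kappa$, as CW assume.*

Two quantities govern the bounds:

$$A_n=\sum_{k=1}^nk^{-\beta},\qquad w=w_n(z)=\begin{cases}z^\beta,&\beta>1,\\ z/\log(e+n/z),&\beta=1,\\ zn^{\beta-1},&\beta<1.\end{cases}\tag{8}$$

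The Gaussian fluctuations have scale $\sqrt nA_n$, and $w$ is the size of a single innovation that can cause a deviation $z$. For a coupling of $(X_i)$ with the i.i.d. sample $(Z_i)$, define the number of unmatched observations

$$D_n=\min_{\sigma}\#\{i\le n:X_i\ne Z_{\sigma(i)}\},$$

where $\sigma$ runs over the permutations of $\{1,\dots,n\}$.

### 2.1 Short-range dependent linear processes

**Theorem 3** *Assume (B) with $\beta>1$ and $q>1$. Put*

$$s_n=n^{1/(q\beta\wedge2)},\qquad B_n(z)=Ce^{-cz^2/n}+\frac{Cn}{z^{q\beta}}.$$

*For suitable $c,C$, the following hold for all $n\ge1$.*

*(i) Under (A), $\mathbb E\Delta_n\le Cs_n$ and $\mathbb P(\Delta_n\ge z)\le B_n(z)$ for all $z>0$.*

*(ii) Under (A′), there is a coupling such that $\mathbb ED_n\le Cs_n$ and $\mathbb P(D_n\ge z)\le B_n(z)$ for all $z>0$.*

*(iii) Under (A′), every class $\mathcal A$ of functions bounded by 1 satisfies $|\mathbb E\Delta_n-m_n(\mathcal A)|\le Cs_n$ and*

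$$\mathbb P(|\Delta_n-m_n(\mathcal A)|\ge z)\le B_n(z)\quad\text{for all }z>0.$$

Part (i) applies to the whole of $\mathcal G$, whose entropy is infinite. Even for the functions in $\mathcal G$ supported on $[0,1]$, the entropy has order $\delta^{-1/2}$, so (4) needs $z$ of order at least $n^{3/5}$. Part (i) gives the order $\sqrt n$ whenever $q\beta\ge2$, including the case of infinite variance. For i.i.d. data, the sufficiency of $q>1$ for this rate follows from Giné and Zinn (1986).

Part (iii) contains CW, Proposition 5, up to constants. Indeed, Hoeffding's lemma gives

$$m_n(\mathcal A)\le2n\delta+\{2n(H_{\mathcal A}(\delta)+\log2)\}^{1/2}.$$

Hence $m_n(\mathcal A)\le3z/4$ as soon as $z^2\ge32n\{H_{\mathcal A}(z/(4n))+\log2\}$. Part (iii) also bounds $\Delta_n$ from below. If $m_n(\mathcal A)/s_n\to\infty$, where $\mathcal A$ may vary with $n$, then $\Delta_n/m_n(\mathcal A)\to1$ in probability.

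**Remark 4** *Part (ii) needs some regularity of the innovations. Take $a_k=2^{-k}$ and symmetric signs $\epsilon_j$. Then $X_i$ is uniform on $[-2,2]$ and $X_{i-1}=2(X_i-\operatorname{sign}X_i)$. Almost surely no $Z_j$ is an iterate of another $Z_i$ under this map. So $D_n\ge n-1$ for every coupling.*

### 2.2 Long-range dependent linear processes

**Theorem 5** *Assume (B) with $q>1$ and $1/q'<\beta\le1$. Then conclusions (i)–(iii) of Theorem 3 hold with the following $s_n$ and $B_n$. If $\beta<1$,*

$$s_n=n^{1-\beta+1/q'},\qquad B_n(z)=C\exp\Big(-\frac{cz^2}{n^{3-2\beta}}\Big)+\frac{Cn^{1+(1-\beta)q}}{z^q}.$$

*If $\beta=1$,*

$$s_n=n^{1/q'}\log(en),\qquad B_n(z)=C\exp\Big(-\frac{cz^2}{n\log^2(en)}\Big)+\frac{Cn\log^q(e+n/z)}{z^q}.$$

In CW, Theorem 8, the entropy enters both the polynomial and the exponential term, and the cases $q\le2$ and $\beta=1$ are excluded. For heavy tails, the orders $n^{1-\beta+1/q}$ and $n^{1/(q\beta)}$ agree with the normalizations in the stable limit theorems of Koul and Surgailis (2001) and Surgailis (2002).

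### 2.3 Linear processes with light tails or geometric coefficients

**Theorem 6** *Assume one of the following.*

*(a) Condition (B) holds and $\mathbb E\exp(c_0|\epsilon_0|^{1/(\beta\vee1)})<\infty$ for some $c_0>0$. In this case put $s_n=\sqrt nA_n$.*

*(b) $q>1$ and $|a_k|\le\gamma\rho^k$ for some $0<\rho<1$. In this case put $s_n=\sqrt n$.*

*Then conclusions (i)–(iii) of Theorem 3 hold with $B_n(z)=Ce^{-cz^2/s_n^2}$. The constants also depend on $c_0$ and the exponential moment in (a), and on $\rho$ in (b).*

Theorems 7 and 11 of CW give entropy-free bounds of a similar kind for Lipschitz classes. Under (A′), Theorem 6 covers all bounded classes. Case (b) includes every causal ARMA process.

## 3. Empirical distribution functions

Let $S_n(t)=\sum_{i=1}^n\{\mathbf 1_{X_i\le t}-F(t)\}$. For i.i.d. data, Massart (1990) proved $\mathbb P(\sup_t|S_n(t)|\ge z)\le2e^{-2z^2/n}$. From now on, $B_n$ is the bound of Theorem 3 or Theorem 5, according to the value of $\beta$.

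**Theorem 7** *Assume (A′) and (B). For all $z,u>0$,*

$$\mathbb P\Big(\sup_t|S_n(t)|\ge z+u\Big)\le2e^{-2z^2/n}+B_n(u).$$

*In particular, after a change of constants, $\mathbb P(\sup_t|S_n(t)|\ge z)\le B_n(z)$ for all $z>0$.*

The exponential terms in CW, Theorem 12, carry a power of $n$, which costs a factor $\sqrt{\log n}$ in the deviation. Theorem 7 has no such loss. The conditions on the density are not nested, since that theorem assumes that $f_\epsilon$ and $f'_\epsilon$ are bounded.

Finer information on the innovation tail carries over to the polynomial term.

**Proposition 8** *Assume (B) with $\beta>1$ and $q\beta>2$. Suppose that $\mathbb P(|\epsilon_0|>x)\le L_1x^{-q}\log^{-r_0}x$ for $x\ge2$, where $r_0>1$. Then Theorems 3 and 7 hold with*

$$B_n(z)=Ce^{-cz^2/n}+\frac{Cn}{z^{q\beta}\log^{r_0}(2+z)},$$

*where the constants also depend on $L_1$ and $r_0$.*

We turn to sharpness. The function $g=\tanh$ belongs to $\mathcal G$, and $\mathbb ES_n(g)=0$ when the innovations are symmetric.

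**Theorem 9** *Let $q>1$, $\beta>1/q'$, $a_k=(k+1)^{-\beta}$ and $g=\tanh$. Let $\epsilon_j=\nu_j+\nu_j'$, where $\nu_j$ is standard normal and $\nu_j'$ is symmetric, independent of $\nu_j$, with $\|\nu_j'\|_q\le1$. There are $c,C$ depending only on $q,\beta$ such that, for $1\le z\le cn$,*

$$\mathbb P(S_n(g)\ge z)\ge c\exp\Big(-\frac{Cz^2}{nA_n^2}\Big)+c\min\{1,\,n\mathbb P(|\epsilon_0|>Cw)\}.\tag{9}$$

*For each such $n$ and $z$, the law of $\nu_0'$ can be chosen so that the last term is at least a constant multiple of $1\wedge(n/w^q)$.*

These innovations satisfy (A′) and $\int|f''_\epsilon|\le\kappa$ with $\kappa=2$. Moreover, $m_n(\{g\})\le\sqrt n$, and integration by parts gives $|S_n(g)|\le2\sup_t|S_n(t)|$. So, for $\sqrt n\le z\le cn$, the tail bounds in parts (i) and (iii) of Theorems 3 and 5, and the last bound of Theorem 7, are optimal over the model up to the values of $c,C$.

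Taking $\nu_0'$ with tail of order $x^{-q}\log^{-r_0}x$ shows the same for Proposition 8. In a narrower range of $z$, CW, Theorem 14, gives exact asymptotics for such tails.

## 4. Kernel density estimation

Let $K$ be a probability density, let $b_n>0$, and put

$$\hat f_n(x)=\frac1{nb_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{b_n}\Big),\qquad I_n=\int|\hat f_n-f|.$$

Write $I_n^*$ for the same error computed from $(Z_i)$. Devroye (1991) showed that $I_n^*$ concentrates at a rate free of the kernel and the bandwidth. This property extends to linear processes, with the same center.

**Corollary 10** *Under (A′) and (B), $\mathbb P(n|I_n-\mathbb EI_n^*|\ge z)\le B_n(z)$ for all $z>0$. The constants do not depend on $K$ or $b_n$.*

## 5. Empirical risk minimization

Consider the model $Y_i=H_0(X_i,\eta_i)$ of CW, Section 5, where the $\eta_i$ are i.i.d. and independent of $(\epsilon_j)$. Let $L$ be a loss with values in $[0,1]$. For $h$ in a class $\mathcal H$, put

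$$R_n(h)=\frac1n\sum_{i=1}^nL(X_i,Y_i,h(X_i)),\qquad R(h)=\mathbb ER_n(h),\qquad\Psi_n=\sup_{h\in\mathcal H}|R_n(h)-R(h)|.$$

Let $\Psi_n^*$ be the same supremum for $n$ independent copies of $(X_0,Y_0)$.

**Corollary 11** *Under (A′) and (B), $\mathbb P(n|\Psi_n-\mathbb E\Psi_n^*|\ge z)\le B_n(z)$ for all $z>0$. The constants do not depend on $\mathcal H$, $L$ or $H_0$.*

For example, take binary classification with the 0–1 loss and a class of VC dimension $d\ge1$. Then $\mathbb E\Psi_n^*\le C_0\sqrt{d/n}$ with an absolute constant $C_0$ (Boucheron et al., 2013, Chapter 13). If $\beta>1$, a minimizer $\hat h$ of $R_n$ therefore satisfies, with probability at least $1-\delta$,

$$R(\hat h)-\inf_{\mathcal H}R\le2\Psi_n\le 2C_0\sqrt{\frac dn}+C\sqrt{\frac{\log(2/\delta)}n}+\frac Cn\Big(\frac n\delta\Big)^{1/(q\beta)}.$$

The dependence does not affect the term containing $d$. For an infinite class of such losses, the covering numbers in CW, Corollary 16, are infinite.

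## 6. Proofs

Let $\mathcal F_j=\sigma(\epsilon_k,\,k\le j)$ and $P_j=\mathbb E(\cdot|\mathcal F_j)-\mathbb E(\cdot|\mathcal F_{j-1})$. Put

$$p=q(\beta\vee1),\qquad r=p\wedge2,\qquad\pi=n/w^q,\qquad\phi(x)=e^x-1-x.$$

Up to constants, the quantities in Theorems 3 and 5 are

$$s_n=n^{1/r}A_n,\qquad B_n(z)=Ce^{-cz^2/(nA_n^2)}+C\pi.\tag{10}$$

Replacing $z$ by a fixed multiple of $z$ only changes the constants in $B_n$.

### 6.1 Some useful lemmas

The first two lemmas are quoted. Lemma 12 follows from the square function inequality of Burkholder (1988).

**Lemma 12** *Let $1<s\le2$. Martingale differences $d_j$ in a separable Hilbert space $H$ satisfy $\mathbb E|\sum_jd_j|_H^s\le C_s\sum_j\mathbb E|d_j|_H^s$.*

Since $q'\beta>1$, it follows that

$$\|W\|_{q'}\le C\quad\text{for every subseries }W\text{ of (3)}.\tag{11}$$

**Lemma 13** (Popov and Teixeira, 2015, Section 4) *Let $\Pi$ be a Poisson process on $\mathbb R\times(0,\infty)$ with Lebesgue intensity, and let $h$ be a probability density. Put*

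$$\xi=\inf\{t:\ v\le th(x)\text{ for some }(x,v)\in\Pi\}.$$

*Almost surely exactly one point $(X,\xi h(X))$ of $\Pi$ lies on the graph of $\xi h$. The variables $X$ and $\xi$ are independent, $X$ has density $h$, and $\xi$ is standard exponential. The other points, moved to $(x,v-\xi h(x))$, form a copy of $\Pi$ independent of $(X,\xi)$.*

The next lemma is a variant of the martingale inequality of Fuk (1973), proved by the usual truncation.

**Lemma 14** *Let $(d_j)_{j\le n}$ be real martingale differences for a filtration $(\mathcal E_j)$. Suppose $|d_j|\le\zeta_j$, where $\zeta_j$ is independent of $\mathcal E_{j-1}$. Put $M=\sum_jd_j$ and $V_s=\sum_j\mathbb E\zeta_j^s$, and assume $V_p+V_r<\infty$. For all $z,\lambda>0$,*

$$\mathbb P(|M|\ge z)\le2\exp\Big\{-\lambda z+\sum_j\mathbb E\phi(\lambda\zeta_j)\Big\},\tag{12}$$

$$\mathbb P(|M|\ge z)\le\sum_j\mathbb P(\zeta_j>z/16)+C_p(V_p/z^p)^4+C_pe^{-z^2/(4V_2)}\mathbf 1_{p>2}.\tag{13}$$

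**Proof** Since $\phi(x)\le\phi(|x|)$, we have $\mathbb E(e^{\pm\lambda d_j}|\mathcal E_{j-1})\le1+\mathbb E\phi(\lambda\zeta_j)$. Iteration, Fatou's lemma and Markov's inequality give (12).

For (13) we may assume $0<\Theta:=V_p/z^p<1$. Let $\bar d_j=d_j\wedge(z/16)$, so that $\mathbb E(\bar d_j|\mathcal E_{j-1})\le0$. Take $0<t\le8\log(1/\Theta)$. By considering $x<-1$, $|x|\le1$ and $x>1$ separately, we see that

$$\phi(x)\le|x|^r+|x|^pe^{t/16}\qquad(x\le t/16).$$

The preceding argument with $\lambda=t/z$ now gives

$$\mathbb P\Big(\sum_j\bar d_j\ge z\Big)\le\exp\big\{-t+t^rV_r/z^r+t^p\Theta e^{t/16}\big\}.$$

As $\Theta\le e^{-t/8}$, the last term in the exponent is at most $C_p$. If $p\le2$, so is the middle term, and we take $t=8\log(1/\Theta)$. If $p>2$, we take $t=\min\{8\log(1/\Theta),z^2/(2V_2)\}$, and the middle term is at most $t/2$. In both cases the probability is at most $C_pe^{-t/2}$.

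The same holds for $(-d_j)$. Neither truncation has any effect when all $\zeta_j\le z/16$, which proves (13). ∎

Put $b=(1+q')/4$, so that $1/2<b<q'/2$, and let $\omega(u)=|u|\wedge|u|^b$. With $y_j=|\epsilon_j|+\mu_1$, define for $j\le n$

$$\zeta_j=\sum_{i=1\vee j}^n\min\{1,\,y_j(i-j+1)^{-\beta}\},\qquad\bar\zeta_j=\sum_{i=1\vee j}^n\omega\big(y_j(i-j+1)^{-\beta}\big).$$

Note that $\zeta_j\le\bar\zeta_j$. Also put

$$\psi_n(y)=\sum_{k=1}^n\min\{1,yk^{-\beta}\},\qquad\tau(y)=\sup_{x\ge y}x^q\,\mathbb P(y_0>x)\le(2\mu_q)^q.$$

**Lemma 15** *Let $\beta>1/q'$.*

*(a) $\sum_j\mathbb E\zeta_j^p\le CnA_n^p$ and $\sum_j\mathbb E\bar\zeta_j^{\,r}\le CnA_n^r$.*

*(b) For $\delta>0$ and $0<z\le2n$, $\sum_j\mathbb P(\zeta_j>\delta z)\le C\pi\,\tau(cw)$, where $c,C$ also depend on $\delta$.*

**Proof** Let $\alpha_j=\sum_{i=1\vee j}^n(i-j+1)^{-\beta}$. Then $\bar\zeta_j\le\alpha_jy_j$ and $\alpha_j\le A_n$. For $j\le-n$ we also have $\alpha_j\le n|j|^{-\beta}$.

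*Part (a), $\beta\le1$.* Since $A_n\ge n^{1-\beta}$, for $s\beta>1$ we have

$$\sum_j\alpha_j^s\le2nA_n^s+Cn^{1+s(1-\beta)}\le CnA_n^s.\tag{14}$$

Apply this with $s=p=q$ and with $s=r=q'$.

*Part (a), $\beta>1$.* Let $u_1,u_2,\dots\ge0$ have finite sum $U$. The numbers $U_j=\sum_{i=1\vee j}^nu_{i-j+1}$ satisfy $U_j\le U$ and $\sum_{j\le n}U_j=nU$. Hence

$$\sum_{j\le n}\chi(U_j)\le n\chi(U)\tag{15}$$

whenever $\chi(0)=0$ and $\chi(x)/x$ is nondecreasing. Next, for $y>0$,

$$\sum_{k\ge1}\min\{1,yk^{-\beta}\}\le C(y\wedge y^{1/\beta}),\qquad\sum_{k\ge1}\omega(yk^{-\beta})\le C(y^{1/\beta}+y^{q'/2}).\tag{16}$$

For $y\le1$ both sums are at most $Cy$. For $y>1$, the terms with $k>y^{1/\beta}$ contribute at most $Cy^{1/\beta}$ to each sum. The other terms contribute at most $y^{1/\beta}$ to the first sum. To the second they contribute $y^b\sum_{k\le y^{1/\beta}}k^{-b\beta}$. This is at most $Cy^{1/\beta}$ if $b\beta<1$, and at most $y^b(1+\log y)\le Cy^{q'/2}$ otherwise. So (16) holds.

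The $y_j$ are identically distributed, so in each expectation we may replace $y_j$ by $y_0$. By (15) and (16),

$$\sum_j\mathbb E\zeta_j^p\le Cn\,\mathbb Ey_0^q,\qquad\sum_j\mathbb E\bar\zeta_j^{\,r}\le Cn\,\mathbb E\big(y_0^{r/\beta}+y_0^{rq'/2}\big).$$

All the exponents on the right are at most $q$.

*Part (b).* From $\psi_n(y)\le\int_0^n\min\{1,yt^{-\beta}\}\,dt$ we get

$$\psi_n(y)\le\begin{cases}Cy^{1/\beta},&\beta>1,\\2y\log(e+n/y),&\beta=1,\\Cyn^{1-\beta},&\beta<1.\end{cases}$$

Thus $\psi_n(cw)\le\delta z$ for small $c$. In the case $\beta=1$ this follows from $\log(e+n/(cw))\le\{2+\log(1/c)\}\log(e+n/z)$, valid for $c\le1$. Since $\zeta_j\le\psi_n(y_j)$, the indices $-n<j\le n$ contribute at most $2n\mathbb P(y_0>cw)\le C\pi\tau(cw)$.

For $z\le2n$ we have $w\le Czn^{\beta-1}$. So for $j\le-n$, the event $\zeta_j>\delta z$ implies $y_j>cw(|j|/n)^\beta$. These indices contribute at most

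$$\frac{\tau(cw)}{(cw)^q}\sum_{k\ge n}(k/n)^{-q\beta}\le C\pi\,\tau(cw).\qquad∎$$

### 6.2 Proofs of Theorems 3 and 5

The argument has four steps. Lemma 16 turns a bound on the mean of a Lipschitz functional into a tail bound. Lemma 17 bounds the mean for the class $\mathcal G$. Lemma 18 constructs the coupling and controls $D_n$ by a Lipschitz functional $T_n$. Lemma 19 bounds the mean of $T_n$. In Lemmas 16 and 17 the coefficient $a_0$ may vanish.

**Lemma 16** *Assume (B). Let $\Gamma:\mathbb R^n\to[0,2n]$ satisfy*

$$|\Gamma(x)-\Gamma(x')|\le L_0\sum_{i=1}^n\min\{1,|x_i-x_i'|\}.$$

*Put $\Gamma_n=\Gamma(X_1,\dots,X_n)$ and suppose $\mathbb E\Gamma_n\le L_0s_n$. Then, for all $z>0$,*

$$\mathbb P(\Gamma_n\ge z)\le Ce^{-cz^2/(nA_n^2)}+C\pi\{\tau(cw)+\pi\},\tag{17}$$

*where the constants also depend on $L_0$. In particular, $\mathbb P(\Gamma_n\ge z)\le B_n(z)$.*

**Proof** We may assume $z\le2n$. The tail $\sigma$-field of the innovations is trivial, so $\Gamma_n-\mathbb E\Gamma_n=\sum_{j\le n}P_j\Gamma_n$. Obtain $\Gamma_{n,j}$ from $\Gamma_n$ by replacing $\epsilon_j$ with an independent copy $\epsilon_j'$. Then $P_j\Gamma_n=\mathbb E(\Gamma_n-\Gamma_{n,j}|\mathcal F_j)$, and Jensen's inequality gives

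$$|P_j\Gamma_n|\le L_0\sum_{i=1\vee j}^n\min\{1,|a_{i-j}|y_j\}\le L_0(\gamma\vee1)\zeta_j.\tag{18}$$

Put $\Theta=nA_n^p/z^p$. For $z\ge2L_0s_n$, apply (13) at level $z/2$ and use Lemma 15. Since probabilities are at most 1,

$$\mathbb P(\Gamma_n\ge z)\le C\pi\tau(cw)+C(1\wedge\Theta^4)+Ce^{-cz^2/(nA_n^2)}.$$

This also holds for $z<2L_0s_n$ after enlarging $C$. In that range the third term is bounded below if $p\ge2$, and the second if $p<2$.

It remains to check that $1\wedge\Theta^4\le C\pi^2$. If $\beta\ne1$, then $\Theta\le C\pi$. If $\beta=1$, put $\theta=(1+1/q)/2$. For $z\le n^\theta$ we have $A_n\le C\log(e+n/z)$, so again $\Theta\le C\pi$. For $z>n^\theta$ we have $nA_n^{2q}/z^q\le C$, so $\Theta^2\le Cn/z^q\le C\pi$. This proves (17).

The last assertion is trivial if $\pi\ge1$. Otherwise it follows from (17), because $\tau$ is bounded. ∎

**Lemma 17** *Under (B), $\mathbb E\sup_{g\in\mathcal G}|S_n(g)-\mathbb ES_n(g)|\le Cs_n$.*

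**Proof** Let $H=L^2(\mathbb R,(1+|t|)^{2b}dt)$, and let $\Phi(x)\in H$ be the function $t\mapsto\frac12e^{-|x-t|}$. For $g\in\mathcal G$, two integrations by parts give

$$g(x)=\int\{g(t)-g''(t)\}\,\Phi(x)(t)\,dt,$$

where $|g-g''|\le2$ almost everywhere. Put $M=\sum_{i=1}^n\{\Phi(X_i)-\mathbb E\Phi(X_i)\}$. Since $2b>1$, the Cauchy–Schwarz inequality yields

$$\sup_{g\in\mathcal G}|S_n(g)-\mathbb ES_n(g)|\le2\int|M(t)|\,dt\le C|M|_H.\tag{19}$$

From $1+|t|\le(1+|x|)(1+|t-x|)$ we get $|\Phi(x)|_H\le C(1+|x|)^b$. For $|u|\le1$ we have, pointwise, $|\Phi(x+u)-\Phi(x)|\le2|u|\Phi(x)$. Using the triangle inequality for $|u|>1$, we conclude that for all $x,u$

$$|\Phi(x+u)-\Phi(x)|_H\le C(1+|x|)^b\,\omega(u).\tag{20}$$

Let $X_i^{(j)}=X_i-a_{i-j}\epsilon_j$. It does not involve $\epsilon_j$, so $P_j\Phi(X_i^{(j)})=0$ and

$$P_jM=P_j\sum_{i=1\vee j}^n\{\Phi(X_i)-\Phi(X_i^{(j)})\}.$$

Since $br<q'$, (11) gives $\|(1+|X_i^{(j)}|)^b\|_r\le C$. Apply (20), and then Minkowski's inequality conditionally on $\epsilon_j$:

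$$\mathbb E|P_jM|_H^r\le C\,\mathbb E\Big\{\sum_{i=1\vee j}^n(1+|X_i^{(j)}|)^b\,\omega(a_{i-j}\epsilon_j)\Big\}^r\le C\,\mathbb E\bar\zeta_j^{\,r}.$$

Also $M\in L^r(H)$ by (11), so $M=\sum_{j\le n}P_jM$ in that space. Lemmas 12 and 15(a) give $\mathbb E|M|_H^r\le CnA_n^r$. Now use (19). ∎

When $a_0=1$, put $W_i=X_i-\epsilon_i$ and $f_i(x)=f_\epsilon(x-W_i)$. This is the conditional density of $X_i$ given $\mathcal F_{i-1}$, and $f=\mathbb Ef_i$. Define

$$T_n=\int\Big|\sum_{i=1}^nf_i(x)-nf(x)\Big|\,dx,\qquad J=\int\sqrt{f(x)}\,dx.$$

By the Cauchy–Schwarz inequality and (11), $J^2\le\mathbb E(1+|X_0|)^{q'}\int(1+|x|)^{-q'}dx\le C$.

**Lemma 18** *Suppose $a_0=1$ and $|f_\epsilon|_\infty\le\kappa$. There are a coupling and an absolute constant $c>0$ such that, for all $u>0$,*

$$\mathbb P\big(D_n>4T_n+2J\sqrt{\kappa n}+5u\big)\le4e^{-cu^2/n}.$$

**Proof** Since $D_n\le n$, we may assume $u\le n$.

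*Step 1: construction.* Take $(\epsilon_j)_{j\le0}$ and an independent Poisson process $\Pi$ as in Lemma 13. At stage $i=1,\dots,n$ the density $f_i$ is already known. Apply Lemma 13 with $h=f_i$ to the process left by the previous stage. This gives $(X_i,\xi_i)$, and we set $\epsilon_i=X_i-W_i$.

Let $\mathcal E_i=\sigma(\epsilon_j,\,j\le i;\ \xi_1,\dots,\xi_i)$. By induction, the process left after stage $i$ is a copy of $\Pi$ independent of $\mathcal E_i$. Moreover, given $\mathcal E_{i-1}$, the pair $(\epsilon_i,\xi_i)$ has density $f_\epsilon(x)e^{-t}$. So the $\epsilon_j$ have the required joint law, and the $\xi_i$ are i.i.d. standard exponential and independent of them.

Put $G_i=\sum_{k=1}^i\xi_kf_k$, with $G_0=0$. In the original coordinates, stage $i$ selects the point $(X_i,G_i(X_i))$ of $\Pi$. Different stages select different points.

Now list the points $(x,v)\in\Pi$ with $f(x)>0$ in increasing order of $v/f(x)$, and call their first coordinates $Z_1,Z_2,\dots$. The pairs $(x,v/f(x))$ form a Poisson process with intensity $f(x)\,dx\,dv$. Hence the $Z_i$ are i.i.d. with density $f$. The points with $v\le nf(x)$ are the first $N$ in the list, where $N$ is Poisson with mean $n$.

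Let $\iota_i=\mathbf 1\{G_i(X_i)>nf(X_i)\}$ and $N^+=\sum_{i=1}^n\iota_i$. Every selected point with $\iota_i=0$ is among the first $N$ in the list. Therefore

$$D_n\le N^++(N-n)_+,\qquad\mathbb P(N-n>u)\le e^{-u^2/(4n)},\tag{21}$$

where the second inequality is the Chernoff bound for the Poisson law.

*Step 2: unmatched points and area.* Define

$$U_i=\int(G_i-nf)_+\,dx,\qquad h_i(t)=\int f_i\,\mathbf 1\{G_{i-1}+tf_i>nf\}\,dx.$$

The function $h_i$ is $\mathcal E_{i-1}$-measurable. By Fubini's theorem, $U_i-U_{i-1}=\int_0^{\xi_i}h_i(t)\,dt$. Also $\mathbb P(\iota_i=1|\mathcal E_{i-1},\xi_i)=h_i(\xi_i)$. Hence

$$\mathbb E\big(2^{\iota_i}e^{-(U_i-U_{i-1})}\big|\mathcal E_{i-1}\big)=\int_0^\infty\{1+h_i(t)\}\exp\Big(-\int_0^t\{1+h_i(s)\}\,ds\Big)dt=1.$$

It follows that $\mathbb E(2^{N^+}e^{-U_n})=1$. Since $2\log2>1$, Markov's inequality gives

$$\mathbb P(N^+>2U_n+2u)\le e^{-u}\le e^{-u^2/n}.\tag{22}$$

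*Step 3: the area.* We have $U_n\le T_n+Q_n$, where $Q_n=\int|\sum_i(\xi_i-1)f_i|\,dx$. Condition on $\mathcal F_n$, which fixes the $f_i$ and leaves the $\xi_i$ i.i.d. The function $\chi(x)=x\wedge\sqrt{\kappa x}$ is 1-Lipschitz on $[0,\infty)$. As $0\le f_i\le\kappa$,

$$\mathbb E(Q_n|\mathcal F_n)\le\int\Big(\sum_if_i^2\Big)^{1/2}dx\le\int\chi\Big(\sum_if_i\Big)dx\le\int\chi(nf)\,dx+T_n\le J\sqrt{\kappa n}+T_n.$$

Since $\int f_i=1$, the variable $Q_n$ is 1-Lipschitz in each $\xi_i$. Its martingale differences with respect to $\xi_1,\dots,\xi_n$ are thus bounded by $\xi_i+1$. For $\lambda\le1/2$ we have $\mathbb E\phi(\lambda(\xi_i+1))\le C\lambda^2$ with $C$ absolute. Apply (12) conditionally on $\mathcal F_n$, with $\lambda$ a small multiple of $u/n$. This yields

$$\mathbb P\big(U_n>2T_n+J\sqrt{\kappa n}+u\big)\le2e^{-cu^2/n}.\tag{23}$$

Combining (21), (22) and (23) proves the lemma. ∎

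**Lemma 19** *Under (A′) and (B), $\mathbb ET_n\le Cs_n$.*

**Proof** For Borel $g$ with $|g|_\infty\le1$, put $g_1(y)=\mathbb Eg(y+\epsilon_0)$. By (7), $g_1$ is $\kappa$-Lipschitz. By duality,

$$T_n=\sup_{|g|_\infty\le1}\Big|\sum_{i=1}^n\{g_1(W_i)-\mathbb Eg_1(W_i)\}\Big|.$$

If $\int|f_\epsilon''|\le\kappa$, then $g_1/(\kappa\vee1)\in\mathcal G$, and Lemma 17 applied to $(W_i)$ finishes the proof.

In general we smooth once more. If $a_k=0$ for all $k\ge1$, then $T_n=0$. Otherwise let $l\ge1$ be the first index with $a_l\ne0$. Then $f_i$ is $\mathcal F_{i-l}$-measurable. Put $\tilde f_i=\mathbb E(f_i|\mathcal F_{i-l-1})$. For fixed $x$, the variables $f_i(x)-\tilde f_i(x)$ are martingale differences with variance at most $\mathbb Ef_i(x)^2\le\kappa f(x)$. So

$$\mathbb E\int\Big|\sum_{i=1}^n(f_i-\tilde f_i)\Big|\,dx\le J\sqrt{\kappa n}\le Cs_n.$$

Next, $\int g\tilde f_i=\tilde g(W_i-a_l\epsilon_{i-l})$, where $\tilde g(y)=\mathbb Eg_1(y+a_l\epsilon_0)$. The derivative $\tilde g'(y)=\mathbb Eg_1'(y+a_l\epsilon_0)$ is bounded by $\kappa$. By (7) it is Lipschitz with constant $\kappa^2/|a_l|$. Thus $\tilde g/C\in\mathcal G$, with $C$ independent of $g$. Duality and Lemma 17, applied to the linear process $(W_i-a_l\epsilon_{i-l})$, give $\mathbb E\int|\sum_i\tilde f_i-nf|\,dx\le Cs_n$. ∎

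**Proof of Theorems 3 and 5** *Part (i).* As a function of the observations, $\Delta_n$ takes values in $[0,2n]$ and satisfies the Lipschitz condition of Lemma 16 with constant 2. Apply Lemmas 17 and 16.

*Part (ii).* As a function of $(W_1,\dots,W_n)$, $T_n$ takes values in $[0,2n]$. By (7), it satisfies the same Lipschitz condition with constant $2\vee\kappa$. Lemma 19 and Lemma 16, applied to $(W_i)$, show that $T_n$ obeys (17).

Take the coupling of Lemma 18. For $z\ge8J\sqrt{\kappa n}$, the choice $u=z/20$ gives

$$\mathbb P(D_n\ge z)\le\mathbb P(T_n\ge z/8)+Ce^{-cz^2/n}.\tag{24}$$

For smaller $z$, (24) holds after enlarging $C$. Since $A_n\ge1$, we obtain $\mathbb P(D_n\ge z)\le B_n(z)$. Integrating the bound of Lemma 18 gives $\mathbb ED_n\le4\mathbb ET_n+C\sqrt n\le Cs_n$.

*Part (iii).* The supremum (1) is invariant under permutations of the observations. It changes by at most 2 when one observation is changed. Hence $|\Delta_n-\Delta_n^*|\le2D_n$. Combine part (ii) with (2). ∎

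**Remark 20** *Under (A) and (B) with $\beta>1$ and $q\beta\ge2$, the dependence on the moments in CW, Theorem 4, can be kept. Since $2/\beta\le q'\le2$, (15) and (16) give $\sum_j\mathbb E\zeta_j^{q\beta}\le Cn\mu_q^q$ and $\sum_j\mathbb E\zeta_j^2\le Cn\mu_{q'}^{q'}$. By (13), (18) and Markov's inequality,*

$$\mathbb P(|\Delta_n-\mathbb E\Delta_n|\ge z)\le\frac{C\mu_q^qn}{z^{q\beta}}+C\exp\Big(-\frac{cz^2}{n\mu_{q'}^{q'}}\Big),$$

*with $c,C$ depending only on $q,\beta,\gamma$.*

### 6.3 Proof of Theorem 6

In case (a) we may take $q=2$. In case (b), condition (B) holds with $\beta=2$ and a larger $\gamma$. So $r=2$, and Lemmas 17 and 19 give the required bounds on the means. It suffices to prove, in the setting of Lemma 16, that

$$\mathbb P(|\Gamma_n-\mathbb E\Gamma_n|\ge z)\le2e^{-cz^2/s_n^2},\qquad0<z\le2n.\tag{25}$$

The rest of Section 6.2 then applies unchanged. Let $\zeta_j'$ be the middle expression in (18).

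Suppose $\beta>1$, and put $U(y)=L_0\sum_{k\ge0}\min\{1,|a_k|y\}$. Then $U(y)\le Cy^{1/\beta}$ in case (a), and $U(y)\le C\{1+\log(1+y)\}$ in case (b). Either way $U(y_0)$ has a finite exponential moment. By (15),

$$\sum_j\mathbb E\phi(\lambda\zeta_j')\le n\,\mathbb E\phi(\lambda U(y_0))\le Cn\lambda^2\qquad(0<\lambda\le c).$$

Suppose $\beta\le1$. Then $\zeta'_j\le C\alpha_jy_j$, and $y_0$ has a finite exponential moment. By (14),

$$\sum_j\mathbb E\phi(\lambda\zeta_j')\le C\lambda^2\sum_j\alpha_j^2\le C\lambda^2s_n^2\qquad(0<\lambda\le c/A_n).$$

Since $z\le2n$, a small multiple of $z/s_n^2$ is an admissible $\lambda$ in both cases. Now (12) gives (25). ∎

### 6.4 Proofs of Theorem 7 and Proposition 8

Under the coupling, the numbers of $X_i$ and of $Z_i$ in any half line differ by at most $D_n$. Theorem 7 therefore follows from Massart's inequality for $(Z_i)$ and part (ii) of Theorems 3 and 5.

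In Proposition 8 the bounds are trivial for $z\le\sqrt n$ once $C$ is large. For $z>\sqrt n$ we have

$$\pi\le z^{2-q\beta}\le C\log^{-r_0}(2+z).$$

The tail assumption gives $\tau(cw)\le C\log^{-r_0}(2+z)$ as well. So the right side of (17) is at most the stated $B_n(z)$. Use this bound for $\Delta_n$ in part (i), and for $T_n$ in (24). Part (iii) and Theorem 7 follow as before. ∎

### 6.5 Proof of Theorem 9

*A shift inequality.* Let $X_i'=\sum_ka_k\epsilon'_{i-k}$, where the $\epsilon_j'$ are independent and symmetric with $\|\epsilon_j'\|_q\le\|\nu_0\|_q+1$. We claim that there is $c_*>0$, depending only on $q,\beta$, such that for all numbers $h_i\ge0$

$$\mathbb P\Big(\sum_{i=1}^ng(X_i'+h_i)\ge c_*\sum_{i=1}^n(1\wedge h_i)\Big)\ge\frac14.\tag{26}$$

By Lemma 12, there is $x_0$ depending only on $q,\beta$ with $\mathbb P(|X_i'|>x_0)\le1/8$. With $2c_*=g'(x_0+1)$,

$$g(x+h)\ge g(x)+2c_*(1\wedge h)\mathbf 1_{|x|\le x_0}\qquad(h\ge0).$$

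By symmetry, $\sum_ig(X_i')\ge0$ with probability at least $1/2$. By Markov's inequality, $\sum_i(1\wedge h_i)\mathbf 1_{|X_i'|>x_0}$ exceeds $\frac12\sum_i(1\wedge h_i)$ with probability at most $1/4$. This proves (26).

Let $E=\{S_n(g)\ge z\}$. We bound $\mathbb P(E)$ below by each term of (9) and then average the two bounds.

*The Gaussian term.* Let $\mathbb Q$ be the law under which $\nu_1,\dots,\nu_n$ have mean $\theta=4z/(c_*nA_n)$. This shifts $X_i$ by $h_i=\theta A_i$. For $i\ge n/2$ we have $A_i\ge A_n/2$. So, if $z\le c_*n/2$,

$$\sum_{i=1}^n(1\wedge h_i)\ge\frac n2\min\{1,\theta A_n/2\}=z/c_*.$$

By (26), $\mathbb Q(E)\ge1/4$. The Cauchy–Schwarz inequality gives $\mathbb Q(E)^2\le e^{n\theta^2}\mathbb P(E)$. Hence $\mathbb P(E)\ge e^{-n\theta^2}/16$.

*The polynomial term.* Put $C_1=2/c_*$. We first show that, for large $C$ and then small $c$,

$$\psi_n(Cw)\ge C_1z\qquad(1\le z\le cn).\tag{27}$$

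If $\beta>1$, use $\psi_n(y)\ge n\wedge\lfloor y^{1/\beta}\rfloor$. If $\beta<1$, use $\psi_n(y)\ge n\wedge(yn^{1-\beta})$. If $\beta=1$, use

$$\psi_n(y)\ge\sum_{k=1}^n\frac y{y+k}\ge y\log\Big(1+\frac n{y+1}\Big).$$

For $y=Cw$ we have $y+1\le2Cz$, so the right side is at least $Cz/2$ once $n/z$ is large. This proves (27).

Let $y=Cw$, and let $j^*$ be the first $j\ge1$ with $|\epsilon_j|>y$. By symmetry,

$$\mathbb P\big(j^*\le\lceil n/2\rceil,\ \epsilon_{j^*}>0\big)\ge c\min\{1,n\mathbb P(|\epsilon_0|>y)\}.$$

Condition on $j^*=j\le\lceil n/2\rceil$ and on a positive value of $\epsilon_j$. The other innovations remain independent and symmetric, and their $L^q$ norms do not increase. Apply (26) with $\epsilon'_j=0$, with $h_i=a_{i-j}\epsilon_j$ for $i\ge j$, and with $h_i=0$ for $i<j$. Since $n-j+1\ge n/2$ and the coefficients decrease, (27) gives

$$\sum_{i=1}^n(1\wedge h_i)\ge\psi_n(y)/2\ge z/c_*.$$

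So the conditional probability of $E$ is at least $1/4$, and (9) follows.

For the last assertion put $x=1\vee Cw$. Let $\nu_0'=\pm x$ with probability $x^{-q}/2$ each, and $\nu_0'=0$ otherwise. Then $\|\nu_0'\|_q=1$ and $\mathbb P(|\epsilon_0|>Cw)\ge x^{-q}/2$, which gives the claim. ∎

### 6.6 Proofs of Corollaries 10 and 11

The statistic $nI_n$ is symmetric in the observations and changes by at most 2 when one of them is changed. Under the coupling, $n|I_n-I_n^*|\le2D_n$. Corollary 10 follows from McDiarmid's inequality for $nI_n^*$ and the bound on $D_n$.

For Corollary 11, let $\sigma$ be the lexicographically first permutation attaining $D_n$. Take $(\eta_i)$ independent of the coupling, and attach $\eta_i$ to both $X_i$ and $Z_{\sigma(i)}$. Conditionally on the coupling, $\sigma$ is fixed and the permuted errors are i.i.d. Hence the pairs $(Z_k,H_0(Z_k,\eta_{\sigma^{-1}(k)}))$ are independent copies of $(X_0,Y_0)$.

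After reordering, these pairs differ from the pairs $(X_i,Y_i)$ in at most $D_n$ places. So $n|\Psi_n-\Psi_n^*|\le D_n$, and McDiarmid's inequality for $n\Psi_n^*$ completes the proof. ∎
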